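# Safety and optimality of CoLSafe with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms that experiment on physical systems need guarantees that can be checked. For CoLSafe, a safe learning algorithm built on the Nadaraya-Watson estimator, Baumann, Kowalczyk, Rojas, Tiels, and Wachel derive safety and optimality through eleven lemmas and two corollaries. We give a self-contained proof with one lemma. A counting argument first bounds the length of the run, after which a Gaussian integral and Markov's inequality at a single time control the noise. The proof also weakens the kernel assumption and makes the iteration bound deterministic.

## I. Introduction

When a controller is tuned on hardware, every trial has to respect the safety constraints, although these constraints are themselves learned from the trials [1]. SafeOpt [2], [3] handles this by experimenting only with parameters that confidence bounds have certified. CoLSafe [4], [5] keeps this strategy and obtains the bounds from the inexpensive Nadaraya-Watson estimator.

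The main theorem of [5] states that, with high probability, CoLSafe is safe, stops, and returns a nearly optimal parameter. Its proof begins with an error bound over an infinite horizon, which uses possibly infinite stopping times, supermartingale convergence, and Fatou's lemma. It then waits for the safe set to settle and shows that the sets of candidate parameters are nested from then on.

In this paper, we reverse the order. We follow the algorithm until it stops or one of its confidence bounds fails. Every earlier iteration enlarges the safe set or samples a rarely sampled parameter, so this part of the run has a deterministically bounded length. It remains to check the confidence bounds once, at its last iteration. The infinite-horizon theory and the nesting argument both disappear.

One constant in [5] needs a correction. The confidence radius contains a number $D$ that pays for a union bound. In [5], it counts only the parameters, whereas the argument needs it to count parameter-function pairs. We treat every $D$ allowed in [5]. We also show that the uncorrected statement holds for moderately many constraints and is false in general.

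## II. Related work

The only proof of the theorem that we know is the one in [5], which follows the analysis of SafeOpt [2], [3]. Our optimality step condenses the argument of these papers. Operator notation for the safe-set update appears in [6].

Counting informative samples is an established way to prove termination. Turchetta et al. [6] track the evaluations at each point, and Prajapat et al. [7] bound the total number of samples taken at uncertain points, both for Gaussian processes. The closest count is that of Murali et al. [8], who bound the exploration phase of a Nadaraya-Watson method for Markov decision processes. Their algorithm has a different stopping rule. Their error bound builds on [5, Lem. 1] and includes the number of functions in the union bound.

Our Gaussian integral is the method of mixtures [9], [10], which is also used in [5], [11]. Stopping at the first failure of a confidence bound is likewise standard; see [11] and [12, Lem. 3]. Our contribution is to combine it with the count, so that the stopping time is bounded before any probability is computed. We use none of these works as a black box.

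## III. Problem setting

We adopt the setting of [5]. Policies are indexed by a finite set $\mathcal A\subset\mathbb R^d$. The reward $f\colon\mathcal A\to\mathbb R$ and the constraint functions $g_i\colon\mathcal A\to\mathbb R^{m_i}$, $i\in\mathcal I_{\mathrm g}=\{1,\dots,q\}$, are unknown. A parameter $a$ is *safe* if $\|g_i(a)\|\ge c_i$ for all $i\in\mathcal I_{\mathrm g}$, where $\|\cdot\|$ is the Euclidean norm. The task is to maximize $f$ using only safe experiments.

Let $\mathcal I=\{0\}\cup\mathcal I_{\mathrm g}$ and $m_0=1$. We write

$$h(a,0)=y(a,0)=f(a),\qquad h(a,i)=g_i(a),\quad y(a,i)=\|g_i(a)\|\quad(i\in\mathcal I_{\mathrm g}).$$

The first $n$ experiments generate the $\sigma$-algebra $\mathcal F_n$. The parameter $a_n$ of experiment $n$ is $\mathcal F_{n-1}$-measurable.

**Assumption 1.** We are given a nonempty set $S_0\subseteq\mathcal A$ of safe parameters.

**Assumption 2.** Experiment $n$ yields $\hat h_n(i)=h(a_n,i)+\omega_{i,n}$ for each $i\in\mathcal I$. For a known $\sigma>0$ and every $\mathcal F_{n-1}$-measurable $\gamma\in\mathbb R^{m_i}$,

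$$\mathbb E\big[\exp(\gamma^\top\omega_{i,n})\mid\mathcal F_{n-1}\big]\le\exp\big(\sigma^2\|\gamma\|^2/2\big).$$

**Assumption 3.** Each $h(\cdot,i)$ is $L$-Lipschitz for a known $L<\infty$.

## IV. Safe and optimal policy learning

We first recall the estimator and state the error bound that we need. We then recall the algorithm and state its guarantees. All proofs are in Sec. VII.

### A. Nadaraya-Watson estimator

**Assumption 4.** The kernel $K\colon[0,\infty)\to[0,c_{\mathrm K}]$ satisfies $K(0)>0$ and $K(v)=0$ for $v>1$.

This is weaker than the assumption in [5], which requires a positive lower bound on all of $[0,1]$. For a bandwidth $\lambda>0$, let $K_\lambda(a,a')=K(\|a-a'\|/\lambda)/c_{\mathrm K}\in[0,1]$ and

$$\kappa_n(a)=\sum_{t=1}^nK_\lambda(a,a_t),\qquad \mu_n(a,i)=\frac1{\kappa_n(a)}\sum_{t=1}^nK_\lambda(a,a_t)\,\hat h_t(i).$$

Fix $\delta\in(0,1)$ and $D\ge|\mathcal A|$. The confidence radius of [5], with its two finite cases written as one formula, is

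$$\beta_n(a,i)=L\lambda+\frac{2\sigma}{\kappa_n(a)}\sqrt{k\ln\!\big(\delta^{-1}D(1+k)^{m_i/2}\big)},\qquad k=\max\{1,\kappa_n(a)\}.\tag{1}$$

If $\kappa_n(a)=0$, we set $\mu_n(a,i)=0$ and $\beta_n(a,i)=\infty$.

**Lemma 1.** *Let Assumptions 2–4 hold. Let $\tau$ be a random number of experiments such that $\tau\le T$ for a fixed integer $T$, and $\{\tau\ge t\}\in\mathcal F_{t-1}$ for all $t\ge1$. Then, for each $(a,i)\in\mathcal A\times\mathcal I$,*

$$\mathbb P\big[\|\mu_\tau(a,i)-h(a,i)\|>\beta_\tau(a,i)\big]\le\delta/D.$$

Now fix an accuracy $\bar\beta>L\lambda$. The radius (1) tends to $L\lambda$ as $\kappa_n(a)\to\infty$, and every experiment at $a$ adds $K(0)/c_{\mathrm K}>0$ to $\kappa_n(a)$. Hence, there is a deterministic integer $N$ such that

$$a\text{ occurs at least }N\text{ times among }a_1,\dots,a_n\ \Longrightarrow\ \beta_n(a,i)\le\bar\beta\ \text{ for all }i\in\mathcal I.\tag{2}$$

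### B. The algorithm

Let $Q_n(a,i)$ be the closed interval of radius $\beta_{n-1}(a,i)$ centered at $\mu_{n-1}(a,0)$ if $i=0$, and at $\|\mu_{n-1}(a,i)\|$ otherwise. In particular, $Q_1(a,i)=\mathbb R$. Starting from initial sets $C_0(a,i)$, define for each pair $(a,i)$

$$C_n=C_{n-1}\cap Q_n,\qquad l_n=\inf C_n,\qquad u_n=\sup C_n,\qquad w_n=u_n-l_n.$$

Given values $v(z,i)$ and a set $S\subseteq\mathcal A$, the parameters that $v$ certifies from $S$ are

$$\Gamma(v,S)=\{a\in\mathcal A\mid\forall i\in\mathcal I_{\mathrm g}\ \exists z\in S\colon v(z,i)-L\|z-a\|\ge c_i\}.$$

This set is nondecreasing in both $v$ and $S$. With this notation, the algorithm of [5] reads as follows, where ties are broken by any fixed rule.

**Algorithm 1 (CoLSafe).** For $n=1,2,\dots$:

1. Compute the safe set $S_n=\Gamma(l_n,S_{n-1})$ and the best guess $\hat a_n\in\arg\max_{a\in S_n}l_n(a,0)$.
2. Compute the potential maximizers and expanders,
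$$M_n=\{z\in S_n\mid u_n(z,0)\ge l_n(\hat a_n,0)\},$$
$$G_n=\{z\in S_n\mid\exists a\in\mathcal A\setminus S_n\ \exists i\in\mathcal I_{\mathrm g}\colon u_n(z,i)-L\|z-a\|\ge c_i\}.$$
3. Experiment with $a_n\in\arg\max_{a\in M_n\cup G_n}\max_{i\in\mathcal I}w_n(a,i)$ and update the estimator.
4. If $S_n=S_{n-1}$ and $w_n\le2\bar\beta$ on $(M_n\cup G_n)\times\mathcal I$, stop and return $\hat a_n$.

The initial sets must contain the true values and retain the seed:

$$y(a,i)\in C_0(a,i)\ \text{ for all }(a,i),\qquad S_0\subseteq S_1.\tag{3}$$

The sets $C_0$ are only partly specified in [5], but its proof uses both properties. They hold for the usual choice, which is $C_0=[c_i,\infty)$ on $S_0\times\mathcal I_{\mathrm g}$ and $C_0=\mathbb R$ elsewhere.

Optimality is measured on the safely reachable set. It is obtained by iterating the reachability operator $R_{\bar\beta}$:

$$R_{\bar\beta}(S)=S\cup\Gamma(y-2\bar\beta,S),\qquad\bar R_{\bar\beta}(S_0)=\bigcup_{j\ge1}R_{\bar\beta}^j(S_0).$$

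Let $a^*$ maximize $f$ over $\bar R_{\bar\beta}(S_0)$.

**Theorem 1** (cf. [5, Thm. 1]). *Let Assumptions 1–4 hold, and run Algorithm 1 with $\bar\beta>L\lambda$ and initial sets satisfying (3). With probability at least $1-\delta|\mathcal A||\mathcal I|/D$, which is $1-\delta$ for $D=|\mathcal A||\mathcal I|$, both of the following hold.*

1. *Safety: Every parameter in every $S_n$ is safe. In particular, $\|g_i(a_n)\|\ge c_i$ for all iterations $n$ and all $i\in\mathcal I_{\mathrm g}$.*
2. *Optimality: The algorithm stops at an iteration $n\le(N+1)|\mathcal A|$, and $f(\hat a_n)\ge f(a^*)-2\bar\beta$.*

Read literally, [5] claims probability $1-\delta$ for every $D\ge|\mathcal A|$. Its union bound, however, runs over $a$ for a fixed $i$, and completing it gives the probability in Theorem 1. The following result addresses the literal claim. It is not used to prove the theorem.

**Proposition 1.**

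(a) *For all $D\ge2$ and $\delta\in(0,1)$, there are instances with $|\mathcal A|=2$ that satisfy the assumptions of [5] and (3), and for which optimality fails with probability tending to one as $q\to\infty$.*

(b) *If $D\ge|\mathcal A|$ and $\sum_{i\in\mathcal I}2^{m_i/4}\le\sqrt{D/\delta}$, the conclusions of Theorem 1 hold with probability at least $1-\delta$.*

For example, with $D=|\mathcal A|=100$ and $\delta=0.01$, part (b) covers fifty constraints with values in $\mathbb R^3$.

## V. Evaluation

Since the algorithm is that of [5], we compare proofs rather than experiments. Table I lists what each step requires. Lemmas 5, 7, and 9 of [5] are imported from [3], so their proofs add to the length of that argument.

*Table I. Ingredients of the two proofs.*

| Step | Proof in [5] | This paper |
|---|---|---|
| Error bound | Lemmas 1, 3, 4 and Corollaries 1, 2: mixture bound over an infinite horizon | Lemma 1: mixture bound at one bounded time |
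| Safety | Induction over the safe sets | One chain of inequalities |
| Finite iterations | Lemmas 2, 5–8: settling time, then nested candidate sets | One count over the whole run |
| Optimality | Lemmas 9–11 | A fixed point of $R_{\bar\beta}$ and one chain of inequalities |

The iteration bound in [5] contains the random time at which the safe set settles, and this time is not estimated there. The bound in Theorem 1 is known before the first experiment.

## VI. Conclusion

The guarantees of CoLSafe follow from a count, an error bound at one time, and a fixed-point argument. The estimator enters only through Lemma 1 and property (2). Any other estimator with these two properties therefore inherits the theorem and its proof.

## VII. Proofs

Subsections A and B contain the complete proof of Theorem 1. Subsection C proves Proposition 1.

### A. Proof of Lemma 1

Fix $(a,i)$ and write $m=m_i$. Let $p_t=K_\lambda(a,a_t)$ for $t\le\tau$ and $p_t=0$ for $t>\tau$. Then $p_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable. Define

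$$\kappa=\sum_{t=1}^Tp_t=\kappa_\tau(a),\qquad s=\frac1\sigma\sum_{t=1}^Tp_t\omega_{i,t},$$

where terms with $t>\tau$ are zero. Let $k=\max\{1,\kappa\}$ and $\Lambda=\ln(\delta^{-1}D(1+k)^{m/2})>0$.

Fix $\xi\in\mathbb R^m$. By Assumption 2 and $p_t^2\le p_t$, the factor $\exp(p_t\xi^\top\omega_{i,t}/\sigma-p_t\|\xi\|^2/2)$ has conditional mean at most one given $\mathcal F_{t-1}$. Multiplying the $T$ factors and conditioning successively gives

$$\mathbb E\exp\big(\xi^\top s-\kappa\|\xi\|^2/2\big)\le1.\tag{4}$$

We integrate (4) against the standard Gaussian density in $\xi$. Exchanging the integrals, which have a nonnegative integrand, and completing the square yields $\mathbb E Z\le1$ for

$$Z=(1+\kappa)^{-m/2}\exp\left(\frac{\|s\|^2}{2(1+\kappa)}\right).$$

Suppose that $\|\mu_\tau(a,i)-h(a,i)\|>\beta_\tau(a,i)$, so that $\kappa>0$. Only parameters within distance $\lambda$ of $a$ have positive weight. Thus, Assumption 3 gives $\|\mu_\tau(a,i)-h(a,i)\|\le L\lambda+\sigma\|s\|/\kappa$. Comparing with (1), we obtain

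$$\|s\|^2>4k\Lambda.\tag{5}$$

As $1+\kappa\le1+k\le2k$, this implies $Z>(1+k)^{-m/2}e^{\Lambda}=D/\delta$. By Markov's inequality, that event has probability at most $\delta/D$. ∎

### B. Proof of Theorem 1

Call iteration $n$ *accurate* if $\|\mu_n(a,i)-h(a,i)\|\le\beta_n(a,i)$ for all $(a,i)$. We follow the algorithm up to and including the first iteration $\tau$ that passes the stopping test or is not accurate, with $\tau=\infty$ if there is none.

Consider an iteration $n\le\tau$. All earlier iterations are accurate, so the reverse triangle inequality puts $y(a,i)$ in $Q_1(a,i),\dots,Q_n(a,i)$. With (3), this gives

$$l_n\le y\le u_n.\tag{6}$$

The bounds $l_n$ are nondecreasing in $n$, and $\Gamma$ is monotone. Hence, the inclusion $S_0\subseteq S_1$ propagates to $S_{n-1}\subseteq S_n$. In particular, $S_n\ne\varnothing$ and $\hat a_n\in M_n$, so iteration $n$ is well defined.

*1) Safety:* Let $1\le n\le\tau$, $a\in S_n$, and $i\in\mathcal I_{\mathrm g}$. By the definition of $S_n$, (6), and Assumption 3, some $z$ satisfies

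$$c_i\le l_n(z,i)-L\|z-a\|\le\|g_i(z)\|-L\|z-a\|\le\|g_i(a)\|.$$

*2) Finite iterations:* Every iteration $n<\tau$ fails the stopping test, for one of two reasons.

- The safe set grows. This happens at most $|\mathcal A|-1$ times.
- Some width on $M_n\cup G_n$ exceeds $2\bar\beta$. By the choice of $a_n$ and $C_n\subseteq Q_n$, some $i$ then satisfies $2\bar\beta<w_n(a_n,i)\le2\beta_{n-1}(a_n,i)$. By (2), $a_n$ has been sampled fewer than $N$ times before. This happens at most $N$ times per parameter.

Therefore, $\tau\le(N+1)|\mathcal A|$ for every realization of the noise.

The event $\{\tau\ge t\}$ is determined by the first $t-1$ experiments, so Lemma 1 applies. By a union bound over $\mathcal A\times\mathcal I$, iteration $\tau$ is accurate with probability at least $1-\delta|\mathcal A||\mathcal I|/D$. On this event, the algorithm stops at $\tau$, and step 1 covers the entire run.

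*3) Optimality:* Suppose that the algorithm stops at $\tau$, and drop the index $\tau$. The stopping test gives $S=\Gamma(l,S)$, and $u-l\le2\bar\beta$ on $(M\cup G)\times\mathcal I$.

We claim that $R_{\bar\beta}(S)=S$. Otherwise, take $a\in R_{\bar\beta}(S)\setminus S$. For each $i\in\mathcal I_{\mathrm g}$, there is a $z_i\in S$ with

$$y(z_i,i)-2\bar\beta-L\|z_i-a\|\ge c_i.$$

Since $u\ge y$ and $a\notin S$, we have $z_i\in G$. Hence, $l(z_i,i)\ge u(z_i,i)-2\bar\beta\ge y(z_i,i)-2\bar\beta$. The same points $z_i$ therefore show that $a\in\Gamma(l,S)=S$, a contradiction.

As $R_{\bar\beta}$ is monotone and $S_0\subseteq S$, the claim gives $a^*\in\bar R_{\bar\beta}(S_0)\subseteq S$. If $a^*\in M$, then $u(a^*,0)\le l(a^*,0)+2\bar\beta\le l(\hat a,0)+2\bar\beta$. If $a^*\notin M$, then $u(a^*,0)<l(\hat a,0)$. In both cases, (6) yields

$$f(a^*)\le u(a^*,0)\le l(\hat a,0)+2\bar\beta\le f(\hat a)+2\bar\beta.\qquad∎$$

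### C. Proof of Proposition 1

(a) Take $L=\lambda=\sigma=1$, the box kernel, and $\bar\beta=1+2\sqrt{\ln(\sqrt2D/\delta)}$. This is the value of (1) for $\kappa_n(a)=m_i=1$. Let

$$\mathcal A=\{0,3\bar\beta\},\qquad S_0=\{0\},\qquad f(a)=a,\qquad g_i\equiv1+5\bar\beta,\qquad c_i=1.$$

The reward is measured exactly, and the constraints carry independent standard Gaussian noise. Set $C_0(0,0)=[0,\infty)$, $C_0(0,i)=[1,\infty)$ for $i\in\mathcal I_{\mathrm g}$, and $C_0=\mathbb R$ elsewhere. Since $R_{\bar\beta}(S_0)=\mathcal A$, we have $f(a^*)=3\bar\beta$.

The first iteration has $S_1=\{0\}$, samples $a_1=0$, and does not stop. Afterwards, every $C_2(0,i)$ is a nonempty interval of length at most $2\bar\beta$. If $|\hat h_1(j)|\le1$ for some $j\in\mathcal I_{\mathrm g}$, then $l_2(0,j)=1$ and $S_2=\{0\}$. The algorithm then stops and returns $0$, although $f(0)<f(a^*)-2\bar\beta$. The $q$ events $\{|\hat h_1(j)|\le1\}$ are independent and have a common probability $\eta>0$ that does not depend on $q$. Thus, optimality fails with probability at least $1-(1-\eta)^q\to1$.

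(b) Integrating (4) against the $\mathcal N(0,3I)$ density instead gives $\mathbb EZ'\le1$ for

$$Z'=(1+3\kappa)^{-m/2}\exp\left(\frac{3\|s\|^2}{2(1+3\kappa)}\right).$$

As $1+3\kappa\le1+3k\le4k$, inequality (5) implies

$$Z'>\left(\frac D\delta\right)^{3/2}\left(\frac{(1+k)^3}{(1+3k)^2}\right)^{m/4}\ge2^{-m/4}\left(\frac D\delta\right)^{3/2},$$

where we used $2(1+k)^3-(1+3k)^2=(k-1)^2(2k+1)\ge0$. Hence, the probability in Lemma 1 is also at most $2^{m_i/4}(\delta/D)^{3/2}$. The union bound in the proof of Theorem 1 becomes

$$|\mathcal A|\left(\frac\delta D\right)^{3/2}\sum_{i\in\mathcal I}2^{m_i/4}\le\delta,$$

and the rest of that proof is unchanged. ∎

## References

[1] L. Brunke, M. Greeff, A. W. Hall, Z. Yuan, S. Zhou, J. Panerati, and A. P. Schoellig, "Safe learning in robotics: From learning-based control to safe reinforcement learning," *Annual Review of Control, Robotics, and Autonomous Systems*, vol. 5, pp. 411–444, 2022.

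[2] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," in *International Conference on Machine Learning*, 2015, pp. 997–1005.

[3] F. Berkenkamp, A. Krause, and A. P. Schoellig, "Bayesian optimization with safety constraints: Safe and automatic parameter tuning in robotics," *Machine Learning*, vol. 112, no. 10, pp. 3713–3747, 2023.

[4] D. Baumann, K. Kowalczyk, K. Tiels, and P. Wachel, "A computationally lightweight safe learning algorithm," in *IEEE Conference on Decision and Control*, 2023, pp. 1022–1027.

[5] D. Baumann, K. Kowalczyk, C. R. Rojas, K. Tiels, and P. Wachel, "Safety and optimality in learning-based control at low computational cost," *IEEE Transactions on Automatic Control*, vol. 70, pp. 7275–7286, 2025. Statements and numbering refer to arXiv:2505.08026.

[6] M. Turchetta, F. Berkenkamp, and A. Krause, "Safe exploration for interactive machine learning," in *Advances in Neural Information Processing Systems*, 2019.

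[7] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," arXiv:2402.06562, 2024.

[8] S. Murali, S. A. Deka, and D. Baumann, "Computationally efficient safe exploration in reinforcement learning," arXiv:2609.22919, 2026.

[9] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *The Annals of Mathematical Statistics*, vol. 41, no. 5, pp. 1397–1409, 1970.

[10] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *The Annals of Probability*, vol. 32, no. 3, pp. 1902–1933, 2004.

[11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Online least squares estimation with self-normalized processes: An application to bandit problems," arXiv:1102.2670, 2011.

[12] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *The Annals of Statistics*, vol. 49, no. 2, pp. 1055–1080, 2021.
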